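\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\nonlin}{\mathrm{nonlin}}
\newcommand{\toP}{\xrightarrow{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf An Elementary Proof of Consistent Effect Decomposition for Additive
Quantile Regression with a Nondegenerate Joint Design}
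\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Additive quantile regression is easier to interpret when each covariate effect
is split into a linear and a nonlinear part. Klein, Lee and Mateu (2026) state
that the spline estimator in the Demmler-Reinsch basis recovers both parts
consistently, and they derive this from two earlier asymptotic theorems. We
give a direct proof. A pointwise lower bound for the check loss reduces the
problem to weighted Gram matrices, which one variance calculation controls.
No chaining, symmetrization or exponential inequality is needed. The theorem
requires a condition on the joint law of the covariates; the original
statement lists none, and it is false without one. For splines with nonrandom,
quasi-uniform knots, we prove it under either of two standard conditions: a
joint density bounded away from zero and infinity, or absence of concurvity
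together with spline dimensions of comparable size. The remaining regularity
conditions are weaker than the original ones.
\end{abstract}

\noindent{\bf Keywords}: Check loss, concurvity, consistency, Demmler-Reinsch
basis, effect decomposition, regression splines

\section{Introduction}\label{sec:intro}

Many applied questions concern the tail of a response distribution. Air quality
rules, for example, are triggered by unusually high pollutant concentrations,
so an analyst wants to know how weather and traffic act on the upper
conditional quantiles. It also matters whether a straight line describes each
effect adequately. Reporting a linear and a nonlinear part for every covariate
addresses this, provided that each part estimates a well-defined target.

The basic estimator goes back to \citet{KB78}. Given observations
$(Y_i,X_i)$, $i=1,\ldots,n$, a level $\tau\in(0,1)$ and a linear space $\cV$ of
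candidate predictors, it solves
\begin{equation}\label{eq:qr}
 \min_{\eta\in\cV}\sum_{i=1}^n\rho_\tau\{Y_i-\eta(X_i)\},
 \qquad \rho_\tau(u)=\tfrac12|u|+(\tau-\tfrac12)u .
\end{equation}
\citet[henceforth KLM26]{KLM26} take $\cV$ to be an additive spline space and
represent it in the Demmler-Reinsch (DR) basis of \citet[henceforth BK24]{BK24}.
Their main theoretical result, Theorem~3.2, asserts that the fitted linear and
nonlinear parts are separately consistent in $L^2$. As described in their
Section~3.3, the proof has two stages. It first checks that the data-dependent
DR basis meets the conditions of \citet[henceforth HL05]{HL05}, whose theory
gives consistency of the overall effects. It then separates the two parts with
Theorem~1 of BK24, which in turn draws on \citet{Hua98}.

Most of the difficulty lies in the first stage, because the check loss
$\rho_\tau$ is piecewise linear. The usual analysis finds curvature in the
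expected loss and then shows that the empirical loss, or its score, is
uniformly close to its expectation. In fixed dimension, convexity supplies the
uniformity \citep{Pol91}. In growing dimension it is obtained from empirical
process bounds, as in HL05 and \citet{BCCF19}. The shortest such route known to
us combines the identity of \citet{Kni98} with localization by convexity,
symmetrization and the contraction principle; see \citet{BC11}.

Robust regression offers another viewpoint, in which observations with small
errors are informative and all others are treated as outliers. For the absolute
loss, this splitting underlies the exact recovery results of \citet{CT05} and
\citet{GL20}. For the Huber loss, \citet{TJSO14} and \citet{dNS21} bound the
Hessian from below by a Gram matrix of the observations with small errors.
These arguments are the closest precedents for ours. Table~\ref{tab:lit}
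compares several of the results.

\begin{table}[t]
\centering\small
\begin{tabular}{lcccc}
\toprule
 & Check & Effect & Sharp & Proof by variance\\
 & loss & decomposition & rates & bounds alone\\
\midrule
HL05; \citet{BCCF19} & $\checkmark$ & $\times$ & $\checkmark$ & $\times$\\
\citet{dNS21} & $\times$ & $\times$ & $\checkmark$ & $\times$\\
BK24 & $\times$ & $\checkmark$ & $\times$ & $\times$\\
KLM26 & $\checkmark$ & $\checkmark$ & $\times$ & $\times$\\
This paper & $\checkmark$ & $\checkmark$ & $\times$ & $\checkmark$\\
\bottomrule
\end{tabular}
\caption{Related consistency results for regression in growing dimension.}
\label{tab:lit}
\end{table}

We adapt this splitting to quantile regression by placing a narrow window
around the true quantile, with the same conditional probability on both sides
and at every covariate value. Outside the window we bound the loss by its
tangent, and inside it by the triangle inequality. The estimation error $v$
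then enters only through sample averages that are linear or quadratic in $v$.
A variance bound for Gram matrices gives $\|v\|^2\le 5t\|v\|_\infty$ with high
probability, where $\|\cdot\|$ is the $L^2$ norm and $t$ bounds the half-width
of the window. With a common spline dimension, as in HL05, consistency follows
at once. A further lemma covers dimensions that grow at unrelated speeds, which
the statement of KLM26 allows. The second stage reduces to the formula for a
least squares slope.

In sum, we obtain the conclusions of KLM26 from Markov's inequality, the law of
large numbers and elementary properties of B-splines with nonrandom,
quasi-uniform knots. We must make one hypothesis explicit, namely that the
joint design is nondegenerate (Assumption~\ref{ass:B}). It is part of the
framework of HL05, on which the original proof depends.

Section~\ref{sec:model} defines the estimator and explains why this hypothesis
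is needed. Section~\ref{sec:main} states the results, and
Section~\ref{sec:disc} discusses their scope. Appendix~\ref{app} contains the
complete proofs.

\section{The model and the consistency question}\label{sec:model}

\subsection{Additive predictors and their decomposition}

We fix $\tau$ and the number $J$ of covariates, and omit $\tau$ from the
notation. The conditional $\tau$-quantile of $Y$ given
$X=(X_1,\ldots,X_J)\in[0,1]^J$ is
\[
 \eta^*(X)=\beta_0^*+\sum_{j=1}^Jf_j^*(X_j),\qquad \E f_j^*(X_j)=0 .
\]
As in BK24, the true linear effect is the $L^2$ projection of $f_j^*$ on
$\operatorname{span}\{1,x_j\}$, and the true nonlinear effect is what remains:
\begin{equation}\label{eq:target}
 f_{j,\lin}^*(x_j)=\frac{\Cov\{X_j,f_j^*(X_j)\}}{\Var(X_j)}\,(x_j-\E X_j),
 \qquad f_{j,\nonlin}^*=f_j^*-f_{j,\lin}^* .
\end{equation}

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or on
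the sample and may change between occurrences. Let $\cS_j$ be a space of
splines on $[0,1]$ with fixed degree $m\ge1$, simple knots and dimension
$D_j+2$. The knots are nonrandom and divide $[0,1]$ into \emph{cells} with
lengths between $c/D_j$ and $C/D_j$. This includes the standard P-spline choice
of cubic splines with equidistant knots. We continue the knots beyond $[0,1]$
with gaps of the same order. The resulting B-splines are nonnegative and sum to
one on $[0,1]$, each is supported on $m+1$ consecutive knot intervals, and the
$m+1$ of them that are active on a cell form a basis of the polynomials of
degree at most $m$ there \citep{dB01}.

The DR construction supplies a basis
$1,\widetilde x_j,B_{j,1},\ldots,B_{j,D_j}$ of $\cS_j$, where $\widetilde x_j$
is the empirically standardized covariate. The DR spline estimator is any
solution $\widehat\eta$ of \eqref{eq:qr} over $\cV=\cS_1+\cdots+\cS_J$, written
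as $\widehat\eta=\widehat\beta_0+\sum_j\widehat f_j$ with
\[
 \widehat f_j=\widehat f_{j,\lin}+\widehat f_{j,\nonlin},\qquad
 \widehat f_{j,\lin}=\widehat{\widetilde\beta}_j\widetilde x_j,\qquad
 \widehat f_{j,\nonlin}=\sum_{d=1}^{D_j}\widehat\beta_{j,d}B_{j,d}.
\]
The basis depends on the data, but the space $\cV$ does not. We can therefore
ignore the DR basis until the last step.

\subsection{Why the joint design matters}\label{sec:example}

The conditions that KLM26 impose on covariates and bases concern one covariate
at a time. They cannot distinguish two independent uniform covariates from two
identical ones. Suppose that $X_1=X_2$ is uniform on $[0,1]$ and that $Y$ is an
independent normal variable with $\tau$-quantile zero. Then
\[
 (f_1^*,f_2^*)=(0,0)\qquad\text{and}\qquad
 (f_1^*,f_2^*)=(x_1-\tfrac12,\ \tfrac12-x_2)
\]
are smooth, centered and describe the same distribution. Their linear effects
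differ, so no estimator is consistent for both. The theorem must therefore be
understood to include a condition on the joint law of $X$.

\section{Consistent effect decomposition from a pointwise bound}\label{sec:main}

We first fix the assumptions, then bound the error of the whole predictor, and
finally pass to the overall effects and their two parts.

\subsection{Notation and assumptions}

We write $P_ng$ for the sample mean of a function $g$ of $(Y,X)$, and $Pg$ for
its population mean with $g$ held fixed. Let $\|g\|^2=Pg^2$ and
$\|g\|_n^2=P_ng^2$, and let $\|g\|_\infty$ be the supremum norm on $[0,1]^J$.
For a function of $x_j$ alone, $\|g\|$ is the norm $\|g\|_j$ of KLM26. The
components of an additive function $g$ are defined by $g=g_0+\sum_jg_j(x_j)$
with $g_0=Pg$ and $Pg_j=0$. Put
\[
 D=\max_jD_j,\qquad
 a_n=\sum_{j=1}^J\min\{\|f_j^*-g\|_\infty: g\in\cS_j,\ Pg=0\}.
\]

\begin{assumption}[Regularity]\label{ass:A}\
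\begin{enumerate}[label=(A\arabic*),itemsep=0pt]
\item\label{A1} The observations are i.i.d.\ copies of $(Y,X)$, and each
$f_j^*$ is continuous on $[0,1]$.
\item\label{A2} The density of each $X_j$ on $[0,1]$ lies between two positive
constants.
\item\label{A3} The error $U=Y-\eta^*(X)$ satisfies $\Prob(U\le0\mid X)=\tau$.
For some $\delta,c_1,c_2>0$, it has a conditional density on $[-\delta,\delta]$
with values in $[c_1,c_2]$.
\item\label{A4} $\min_jD_j\to\infty$ and $D^4/n\to0$.
\item\label{A5} With probability tending to one,
$1,\widetilde x_j,B_{j,1},\ldots,B_{j,D_j}$ is a basis of $\cS_j$ and
$P_nB_{j,d}=P_n(\widetilde x_jB_{j,d})=0$, for all $j$ and $d$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Joint design]\label{ass:B}
At least one of the following holds.
\begin{enumerate}[label=(B\arabic*),itemsep=0pt]
\item\label{B1} $Da_n^2\to0$, and there is no concurvity, in the sense that
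\begin{equation}\label{eq:nc}
 \|g_j\|\le C\|g\|\qquad\text{for all }g\in\cV\text{ and }j=1,\ldots,J.
\end{equation}
\item\label{B2} The vector $X$ has a density on $[0,1]^J$ that lies between two
positive constants.
\end{enumerate}
\end{assumption}

Assumption~\ref{ass:A} follows from Assumption~1 of KLM26. In particular, their
empirical orthogonality and nonsingular empirical Gram matrices give \ref{A5}.
Condition \ref{B2} is their density condition read for the whole vector $X$,
and it requires no relation among the $D_j$. Inequality \eqref{eq:nc} follows
from their eigenvalue condition read for the Gram matrix of the whole design.

The restriction on $a_n$ in \ref{B1} is mild. Give each B-spline the value of
$f_j^*$ at a point of its support as coefficient. The resulting spline differs
from $f_j^*$ by at most the modulus of continuity of $f_j^*$ at $C/D_j$, and
centering at most doubles this error. Hence $a_n\to0$ under
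Assumption~\ref{ass:A}. For Lipschitz effects, and so for those of KLM26, we
get $a_n=O(1/\min_jD_j)$. Then $Da_n^2\to0$ whenever the $D_j$ are of the same
order.

\subsection{A lower bound for the check loss}

Let $s_j$ attain the $j$th minimum in the definition of $a_n$, and set
\[
 s=\beta_0^*+\sum_js_j,\qquad v=\widehat\eta-s,\qquad \varepsilon=Y-s(X),
\]
so that $|\varepsilon-U|\le a_n$. Twice the change in loss caused by adding $z$
to $s(X)$ is
\[
 \ell(z)=2\rho_\tau(\varepsilon-z)-2\rho_\tau(\varepsilon)
 =|\varepsilon-z|-|\varepsilon|-(2\tau-1)z .
\]
The function $\ell$ is $2$-Lipschitz with $\ell(0)=0$, and $v$ minimizes
$P_n\ell(g)$ over $g\in\cV$. The next lemma is the only place where the error
distribution enters.

\begin{lemma}[Pointwise bound]\label{lem:window}
Assume \ref{A3}, and let $t\in(0,\delta]$ satisfy $c_2a_n\le c_1t$. Put
$\pi=2c_1t$. There are functions $I\in\{0,1\}$ and $\xi\in[-2,2]$ of $(Y,X)$
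with $\E(I\mid X)=\pi$ and $\E(\xi\mid X)=0$ such that
\begin{equation}\label{eq:window}
 \ell(z)\ge I\,(|z|-4t)-\xi z\qquad\text{for all }z\in\mathbb R .
\end{equation}
\end{lemma}

Averaging \eqref{eq:window} at $z=v(X)$ and using $v^2\le\|v\|_\infty|v|$ leads
to the main estimate.

\begin{proposition}[Error of the predictor]\label{prop:basic}
Let Assumptions~\ref{ass:A} and~\ref{ass:B} hold. Let $t=t_n\to0$ be positive
and nonrandom, with $a_n+\sqrt{D^3/n}=o(t)$. Then, with probability tending to
one,
\[
 \|v\|^2\le5t\,\|v\|_\infty .
\]
\end{proposition}

Under \ref{B1}, the crude bound $\|v\|_\infty\le C\sqrt D\|v\|$ now gives
consistency. If the $D_j$ are very unequal, the bias of the coarsest component
may be too large for this, and we use the following bound instead.

\begin{lemma}[Unequal dimensions]\label{lem:spike}
Under Assumption~\ref{ass:A} and \ref{B2}, $\|v\|_\infty\le C(1+\|v\|)$ with
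probability tending to one.
\end{lemma}

These three statements are proved in Appendices~\ref{app:basic}
and~\ref{app:spike}.

\subsection{Consistency of the effects}

The two results below have the conclusions of Corollary~3.1 and Theorem~3.2 of
KLM26. They hold for every choice of minimizer in \eqref{eq:qr}.

\begin{corollary}[Overall effects]\label{cor:overall}
Under Assumptions~\ref{ass:A} and~\ref{ass:B}, for $j=1,\ldots,J$,
\[
 \|\widehat f_j-f_j^*\|\toP0,\qquad \|\widehat f_j-f_j^*\|_n\toP0 .
\]
\end{corollary}
See Appendix~\ref{app:cor} for the proof.

\begin{theorem}[Linear and nonlinear effects]\label{thm:main}
Under Assumptions~\ref{ass:A} and~\ref{ass:B}, for $j=1,\ldots,J$,
\[
 \|\widehat f_{j,\lin}-f_{j,\lin}^*\|\toP0,\qquad
 \|\widehat f_{j,\nonlin}-f_{j,\nonlin}^*\|\toP0 .
\]
\end{theorem}
See Appendix~\ref{app:thm} for the proof.

\section{Discussion and conclusion}\label{sec:disc}

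The proof is short because the loss is bounded from below before any average is
taken. The weights $I$ and $\xi$ in \eqref{eq:window} do not depend on the
candidate function, so uniformity over $\cV$ comes from the Cauchy-Schwarz
inequality. Moreover, the window is wide enough that the spline bias cannot
change the sign of a residual outside it. The weight $\xi$ is therefore exactly
centered, and the conditional distribution function never has to be expanded.

Several of the original conditions turn out to be unnecessary. We use neither
Lipschitz continuity of the error density, nor the restriction
$D_j^{1+2r}=O(n)$ for effects of smoothness $r$, nor mutual orthogonality of
the nonlinear basis functions. Under \ref{B2}, the effects need only be
continuous.

The argument does not aim at the optimal rates available from HL05 and
\citet{BCCF19}. It treats the unpenalized series estimator, which is the one to
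which the theory of HL05 applies, and says nothing about the posterior or the
selection rule of KLM26. Data-dependent knots are not covered. We also make no
claim for designs that satisfy \eqref{eq:nc} when both \ref{B2} and
$Da_n^2\to0$ fail.

\appendix
\section{Proofs}\label{app}

\subsection{Norms and Gram matrices}\label{app:prelim}

The facts in this subsection are standard; compare \citet{Sto85} and
\citet{New97}.

First, \ref{B2} implies \eqref{eq:nc}, even for all bounded additive $g$.
Indeed, $\Var(g)=\min_{u\in\mathbb R}P(g-u)^2$ changes by at most a constant
factor when the law of $X$ is replaced by the uniform law, and under the
uniform law the variances of the components add up.

Second, all norms on the polynomials of degree at most $m$ are equivalent. By
rescaling and \ref{A2}, for every such polynomial $q(x_j)$ and every cell $A$
of covariate $j$,
\begin{equation}\label{eq:cell}
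 c\sup_Aq^2\le D_jP(\one_Aq^2)\le C\sup_Aq^2 .
\end{equation}
Applying this to each component and using \eqref{eq:nc} and $|g_0|\le\|g\|$, we
obtain
\begin{equation}\label{eq:sup}
 \|g\|_\infty\le C\sqrt D\,\|g\|\qquad\text{for all }g\in\cV .
\end{equation}

Third, let $Z$ be a nonrandom function of $(Y,X)$ with $|Z|\le2$, possibly
depending on $n$. Then
\begin{equation}\label{eq:gram}
 |(P_n-P)(Zgh)|\le\Delta\|g\|\|h\|\quad\text{for all }g,h\in\cV,
 \qquad\text{where }\Delta=O_P(D/\sqrt n).
\end{equation}
To see this, take an orthonormal basis $(\phi_k)$ of $\cV$. Applying
\eqref{eq:sup} to $g=\sum_k\phi_k(x)\phi_k$ at the point $x$ shows that
$\sum_k\phi_k(x)^2\le CD$. By Cauchy-Schwarz, the inequality in \eqref{eq:gram}
holds with $\Delta^2=\sum_{k,l}\{(P_n-P)(Z\phi_k\phi_l)\}^2$, and
\[
 \E\Delta^2\le\frac4n\,P\Bigl(\sum_k\phi_k^2\Bigr)^2\le\frac{CD^2}{n}.
\]
Markov's inequality gives the stated order. Below, $\Delta$ denotes the largest
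of the values for $Z=1,I,\xi$. Note that $P(Igh)=\pi P(gh)$ and $P(\xi gh)=0$.

\subsection{Proofs of Lemma~\ref{lem:window} and
Proposition~\ref{prop:basic}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
By \ref{A3} and $c_2a_n\le c_1t$, there are unique $u_-(X),u_+(X)\in[a_n,t]$
such that
\[
 \Prob(-u_-\le U\le0\mid X)=\Prob(0<U\le u_+\mid X)=c_1t .
\]
Define
\[
 S=\one\{U>u_+\}-\one\{U<-u_-\},\qquad I=\one\{S=0\},\qquad \xi=S+2\tau-1 .
\]
Then $\E(I\mid X)=2c_1t$ and $\E(S\mid X)=(1-\tau-c_1t)-(\tau-c_1t)=1-2\tau$,
as required. Recall that $|\varepsilon-U|\le a_n$. If $S\ne0$, then
$S\varepsilon=|\varepsilon|$, and so
\[
 |\varepsilon-z|-|\varepsilon|\ge S(\varepsilon-z)-S\varepsilon=-Sz .
\]
If $S=0$, then $|\varepsilon|\le2t$, and so
$|\varepsilon-z|-|\varepsilon|\ge|z|-4t$. Subtracting $(2\tau-1)z$ gives
\eqref{eq:window} in both cases.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
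Lemma~\ref{lem:window} applies for large $n$. Since
$P_n\ell(v)\le P_n\ell(0)=0$ and $1\in\cV$, inequalities \eqref{eq:window} and
\eqref{eq:gram} give
\[
 P_n(I|v|)\le4t\,P_nI+P_n(\xi v)\le4t(\pi+\Delta)+\Delta\|v\| .
\]
Using \eqref{eq:gram} once more, and then \eqref{eq:sup},
\[
 (\pi-\Delta)\|v\|^2\le P_n(Iv^2)\le\|v\|_\infty P_n(I|v|)
 \le4t(\pi+\Delta)\|v\|_\infty+C\sqrt D\,\Delta\|v\|^2 .
\]
By the choice of $t$, we have $\sqrt D\,\Delta=O_P(\sqrt{D^3/n})=o_P(\pi)$.
Dividing by $\pi$ yields $\{1-o_P(1)\}\|v\|^2\le\{4+o_P(1)\}\,t\|v\|_\infty$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:overall}}\label{app:cor}

Under \ref{B1}, $\sqrt D\,(a_n+\sqrt{D^3/n})\to0$, so we can choose $t$ in
Proposition~\ref{prop:basic} with $\sqrt D\,t\to0$. By \eqref{eq:sup},
$\|v\|\le C\sqrt D\,t$ with probability tending to one. Under \ref{B2}, take
any admissible $t$. By Lemma~\ref{lem:spike}, $\|v\|^2\le Ct(1+\|v\|)$ with
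probability tending to one. In both cases $\|v\|\toP0$.

Now \eqref{eq:nc} gives $\|v_j\|\toP0$, and \eqref{eq:gram} gives
$\|v_j\|_n^2\le(1+\Delta)\|v_j\|^2\toP0$. Hence
\[
 e_j:=\widehat f_j-P\widehat f_j-f_j^*=v_j+(s_j-f_j^*)
\]
tends to zero in probability in both norms. On the event in \ref{A5} we have
$P_n\widehat f_j=0$, so that $P\widehat f_j=-P_ne_j-P_nf_j^*$. This tends to
zero in probability by the law of large numbers. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

We work on the event in \ref{A5} and write $\bar X_j=P_nX_j$. As in BK24, the
point is that $\widehat f_{j,\nonlin}$ is empirically orthogonal to the linear
functions. Thus $\widehat f_{j,\lin}$ is the least squares line through
$\widehat f_j$:
\[
 \widehat f_{j,\lin}(x_j)
 =\frac{P_n\{(X_j-\bar X_j)\widehat f_j\}}{P_n(X_j-\bar X_j)^2}\,(x_j-\bar X_j).
\]
Replacing $\widehat f_j$ by $f_j^*$ changes the numerator by at most
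$\|\widehat f_j-f_j^*\|_n=o_P(1)$. By the law of large numbers, the slope and
$\bar X_j$ therefore converge in probability to their counterparts in
\eqref{eq:target}. This proves the first assertion. The second follows from
Corollary~\ref{cor:overall} and
\[
 \|\widehat f_{j,\nonlin}-f_{j,\nonlin}^*\|
 \le\|\widehat f_j-f_j^*\|+\|\widehat f_{j,\lin}-f_{j,\lin}^*\| .
\]
This completes the proof. Lemma~\ref{lem:spike}, which we prove next, was used
only when \ref{B1} fails. \qed

\subsection{Proof of Lemma~\ref{lem:spike}}\label{app:spike}

We show that a tall spike in $v_j$ could be removed at a profit. The iteration
in Step~2 is the hole-filling device of \citet{Wid71}. For sharper sup-norm
results with tensor-product and other local bases, see \citet{BCCF19} and
\citet{CFS24}.

Let $\cW\supset\cV$ be the space of additive functions whose components are
polynomials of degree at most $m$ on each cell, with jumps allowed. Under
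\ref{B2}, the proofs of \eqref{eq:sup} and \eqref{eq:gram} apply unchanged to
$\cW$. Take $t=\delta$ in Lemma~\ref{lem:window}, so that $\pi$ is a constant,
and let $\Delta$ refer to $\cW$. We work on the event that $\sqrt D\,\Delta$ is
below a sufficiently small constant. Its probability tends to one by \ref{A4}.

Fix $j$, let $A_1,A_2,\ldots$ be the cells of covariate $j$ from left to right,
and put $w=v-v_j$ and $b=1+\|v\|$. For $g\in\cS_j$, define
\[
 M_k(g)=\sup_{A_k}|g|,\qquad L_k(g)=D_jP_n\{\one_{A_k}\ell(w+g)\}.
\]
Then $v_j$ minimizes $\sum_kL_k(g)$ over $\cS_j$.

\paragraph*{Step 1: The loss on one cell.}
We claim that, for all $k$ and all $g\in\cS_j$,
\begin{equation}\label{eq:local}
 cM_k(g)-Cb\le L_k(g)\le CM_k(g)+Cb .
\end{equation}
Let $\bar w=|v_0|+\sum_{l\ne j}\bar v_l$, where $\bar v_l$ equals the supremum
of $|v_l|$ on each cell of covariate $l$. Then $|w|\le\bar w\in\cW$, and
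$\|\bar w\|\le Cb$ by \eqref{eq:cell} and \eqref{eq:nc}. Since $\bar w$ does
not depend on $x_j$, comparison with the uniform law gives
$D_jP(\one_{A_k}\bar w)\le CP\bar w$. As $\|\one_{A_k}\|^2\le C/D_j$, it
follows from \eqref{eq:gram} that
\begin{equation}\label{eq:offset}
 D_jP_n\one_{A_k}\le C,\qquad
 D_jP_n(\one_{A_k}\bar w)\le C(1+\sqrt D\,\Delta)\|\bar w\|\le Cb .
\end{equation}
Together with $|\ell(z)|\le2|z|$, this proves the upper bound in
\eqref{eq:local}, and also the lower bound if $M:=M_k(g)$ is zero. If $M>0$,
then \eqref{eq:window} shows that, on $A_k$,
\[
 \ell(w+g)\ge\ell(g)-2\bar w\ge Ig^2/M-\xi g-4\delta-2\bar w .
\]
The function $h=\one_{A_k}g$ lies in $\cW$, so \eqref{eq:gram} and
\eqref{eq:cell} give
\[
 D_jP_n(Ih^2)\ge(\pi-\Delta)D_j\|h\|^2\ge cM^2,\qquad
 D_j|P_n(\xi h)|\le D_j\Delta\|h\|\|\one_{A_k}\|\le C\Delta M .
\]
With \eqref{eq:offset}, we get $L_k(g)\ge(c-C\Delta)M-Cb$. This proves the
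claim because $\Delta$ is small.

\paragraph*{Step 2: Removing a block of B-splines.}
Fix a cell index $k_0$. For $d=0,1,\ldots$, let $E_d$ be the set of cell
indices $k$ with $|k-k_0|\le dm$, and put $T_d=\sum_{k\in E_d}M_k(v_j)$. Obtain
$g$ from $v_j$ by deleting every B-spline that is active on a cell in $E_d$.
Then $g=0$ on the cells in $E_d$, and $g=v_j$ on the cells outside $E_{d+1}$.

Moreover, $M_k(g)\le CM_k(v_j)$ for all $k$. Indeed, the B-splines active on
$A_k$ form a polynomial basis there, so their coefficients in $v_j$ are at most
$CM_k(v_j)$ in absolute value. The constant is uniform because, after $A_k$ is
rescaled to $[0,1]$, this basis depends continuously on the neighboring knots,
which range over a compact set of strictly increasing sequences.

Minimality of $v_j$ gives
$\sum_{k\in E_{d+1}}L_k(v_j)\le\sum_{k\in E_{d+1}}L_k(g)$. By \eqref{eq:local}
and $|E_{d+1}|\le C(d+1)$, it follows that
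\[
 T_d\le T_{d+1}\le C\{T_{d+1}-T_d+(d+1)b\}.
\]
Thus $T_d\le\theta\{T_{d+1}+(d+1)b\}$ with $\theta=C/(C+1)<1$. The sequence
$(T_d)$ is eventually constant, so iteration yields
\[
 M_{k_0}(v_j)=T_0\le b\sum_{d\ge1}d\,\theta^d\le Cb .
\]
Since $k_0$ and $j$ were arbitrary and $|v_0|\le\|v\|$, we conclude that
$\|v\|_\infty\le Cb$. \qed

\end{document}
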